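# The Minimax Regret of a Markov Jump Affine Model as a Function of Its Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown affine model is modulated by an observed Markov chain, and each input is chosen before the next state is revealed. With $K$ states, the regret of quadratic regulation and of revenue maximization is known to be $O(\sqrt{KT})$. Here the minimax regret is characterized for each uniformly mixing chain, on a finite or infinite state space, with arbitrary measurable dependence of the model on the state. For revenue maximization, and for regulation with more outputs than inputs, one convex program in the transition kernel determines the regret up to the mixing time and a logarithmic factor. Sublinear regret is possible exactly when the kernel is compact from $L^\infty$ to $L^2$. Square-root regret is possible whenever consecutive states have finite chi-square information, and every exponent between $1/2$ and $1$ occurs. For square systems of dimension at least two, the same program applies, up to an explicit additive term, with each transition probability $p$ replaced by $p(1-p)$. For scalar regulation, the regret stays logarithmic for almost every finite chain. For finite chains, the coefficient of $\sqrt T$ in the other cases is found up to factors independent of the chain, and is attained without knowing the transition matrix.

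**Index Terms**—Online learning, Markov jump models, dynamic pricing, minimax regret, van Trees inequality.

## I. Introduction

We study a decision maker who controls an unknown affine system whose coefficients depend on the state of an exogenous Markov chain. An example is an electricity retailer who sees today's weather, posts tomorrow's prices, and then faces a demand curve set by tomorrow's weather. Performance is measured by regret, the expected excess cost over a decision maker who knows the system.

Baltaoglu, Tong, and Zhao [1] introduced this problem to find out how much Markov jumps add to the difficulty of learning. Their policy, MSPSA, runs a separate stochastic approximation for each of the $K$ states, and their analysis bounds its regret by $O(\sqrt{KT})$. Their $\Omega(\sqrt T)$ lower bound is proved for the chain with independent, uniformly distributed states.

These results do not say what any other chain costs. They also give no guarantee when states rarely or never recur, as happens when the state is a vector of weather measurements. This paper answers both questions. The regret depends on how precisely one state predicts the next, and it can be of order $\sqrt T$ even with a continuum of states, each having its own unrelated model.

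### A. Related Work

The single-state regulation problem goes back to Anderson and Taylor [2]. Its regret is logarithmic for scalar systems [3] and for square invertible systems [4]. For single-state revenue maximization, Keskin and Zeevi [5] proved an $\Omega(\sqrt T)$ bound with the van Trees inequality [6].

More recently, Gradina [7] found the sharp square-root constant in a scalar model without jumps. Liu [8] showed that identifiability of the optimal controller separates logarithmic from square-root regret in structured linear quadratic control. Our scalar theorem rests on a related idea. Sattar et al. [9] gave regret bounds for dynamic jump systems with finitely many modes.

In pricing with covariates, demand is usually assumed to depend on the covariate linearly [10] or smoothly [11]. Bandit models in which part of the context is revealed after the action [12], [13] likewise assume linear or kernel structure. We assume only boundedness in the state.

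Our policy shares observations by importance weighting. Optimized sampling designs of this kind appear in causal bandits [14], and a chi-square capacity governs bandits with mediator feedback [15]. In those problems the learner selects the distribution of the intermediate variable. Here the chain selects it, and the learner can only decide when to experiment.

Our lower bound is related to the near-optimality of linear estimators. This holds up to a constant over boxes under coordinatewise quadratic loss [16], and up to a logarithm in much greater generality [17]. Those results concern a fixed experiment, while ours must cover all adaptive experiments.

### B. Summary of Results

We define a number $\Phi_t(P)$ that balances the frequency of experiments against the error of predicting a bounded function of the next state. For revenue maximization, and for regulation with more outputs than inputs, Theorems 1 and 2 show that the minimax regret satisfies

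$$T\,\Phi_T(P)\ \lesssim\ \mathcal R_T^*\ \lesssim\ \sum_{t\le T}\Phi_t(P).$$

The constants depend on the chain only through its mixing time. The two sides differ by at most a factor $1+\log T$, and we do not close this gap for every chain.

The gap disappears when $P$ is compact with uniformly bounded singular functions. In terms of its singular values $\lambda_l$, Theorem 3 then gives

$$\mathcal R_T^*\asymp\min_{r\ge1}\Big\{r+\frac Tr\sum_{l\le r}\lambda_l^2\Big\}.$$

Theorem 4 identifies the chains that permit sublinear regret.

Theorems 5 and 6 treat regulation with equally many inputs and outputs, where [1] found that jumps can raise the regret from $\log T$ to $\sqrt T$. In dimension at least two, this happens for every finite ergodic chain with two or more states. In dimension one, it happens only for a null set of transition matrices, which we describe exactly.

Theorems 1–6 take the kernel as known. Theorem 7 removes this assumption for finite chains in all cases except scalar regulation, and finds the coefficient of $\sqrt T$ up to factors independent of the chain.

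The main difficulty is the lower bound. A prior that makes prediction hard may also make the optimal input vary with the state, and that variation supplies experiments at no cost. We construct a prior that remains hard while the optimal input barely moves.

## II. Problem Formulation

Let $(s_t)_{t\ge0}$ be a stationary Markov chain on a standard Borel space $\mathscr S$, with kernel $P$ and marginal law $\pi$. We assume that for some integer $\tau\ge1$,

$$P^\tau(s,\cdot)\ge\pi/2\qquad\text{for all }s.\tag{1}$$

Finite chains are taken to be irreducible and aperiodic, so (1) holds for some $\tau$. Write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and $P^*$ for the adjoint of $P$. Thus $P^*f(s)=\mathbb E(f(s_0)\mid s_1=s)$. Since $2P^\tau-\pi$ is a Markov kernel preserving $\pi$,

$$\|P^l(s,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor l/\tau\rfloor},\qquad \|P^lf\|_\pi\le2^{-\lfloor l/\tau\rfloor}\|f\|_\pi\quad\text{if }\textstyle\int f\,d\pi=0.\tag{2}$$

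In period $t$, the decision maker knows the history through $s_{t-1}$ and chooses $x_t\in\mathbb R^n$ with $\|x_t\|\le2$. It then observes $s_t$ and

$$y_t=A(s_t)x_t+b(s_t)+w_t\in\mathbb R^m.$$

Given the state path, the noises are independent and centered, and the law of $w_t$ depends only on $s_t$.

For *quadratic regulation*, the realized cost is $c_t=\|y_t\|^2$, with the target absorbed into $b$. For *revenue maximization*, $m=n$ and $c_t=-x_t^\top y_t$. Let $\mathcal J(s,x)=\mathbb E(c_t\mid s_{t-1}=s,x_t=x)$, and let $x^*(s)$ be its minimizer.

Fix $L\ge2$. A model is *admissible* if it depends measurably on the state and, for every $s$:

- the matrix $A(s)$ has full column rank and singular values in $[1/L,L]$;
- $\|b(s)\|\le L$, $\mathbb E(\|w_t\|^4\mid s_t=s)\le L^4$, and $\|x^*(s)\|\le1$;
- for revenue maximization, $A(s)+A(s)^\top\preceq-(2/L)I$.

For both objectives,

$$L^{-2}\|x-x^*(s)\|^2\le\mathcal J(s,x)-\mathcal J(s,x^*(s))\le L^2\|x-x^*(s)\|^2.\tag{3}$$

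The worst-case regret of a possibly randomized policy $\mu$ is

$$\bar{\mathcal R}_T^\mu=\sup\ \mathbb E\sum_{t=1}^T\big[\mathcal J(s_{t-1},x_t)-\mathcal J(s_{t-1},x^*(s_{t-1}))\big],$$

where the supremum runs over admissible models with the chain held fixed. The minimax regret is $\mathcal R_T^*=\inf_\mu\bar{\mathcal R}_T^\mu$, where $\mu$ may depend on $P$.

The letters $c,C$ denote positive constants that depend only on $m,n,L$. Constants $c_P,C_P$ may also depend on the chain.

## III. Online Learning for a General Chain

### A. A Prediction Problem

Let $M$ be a kernel with $0\le M\le P$. This section uses $M=P$, and Section V uses another choice. A *design* is a pair of measurable functions $\varepsilon:\mathscr S\to[0,1]$ and $k\in L^2(\pi\otimes\pi)$. Here $\varepsilon(s)$ is the probability of experimenting after state $s$, and $k$ approximates $M$ through

$$(kf)(s)=\int k(s,s')f(s')\,\pi(ds').$$

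With the convention $0/0=0$, define the squared bias and the variance of a design by

$$\mathsf B(k)=\sup_{|f|\le1}\|Mf-kf\|_\pi^2,\qquad \mathsf V(\varepsilon,k)=\iint\frac{k(s,s')^2}{P^*\varepsilon(s')}\,\pi(ds)\pi(ds').$$

The quantity that governs regret is the value of the convex program

$$\Phi_t(M)=\inf_{\varepsilon,k}\Big\{\int\varepsilon\,d\pi+\mathsf B(k)+\frac{\mathsf V(\varepsilon,k)}t\Big\}.\tag{4}$$

The zero design gives $\Phi_t\le1$. Also, $\Phi_t$ is nonincreasing and $t\Phi_t$ is nondecreasing, so

$$T\Phi_T\le\sum_{t\le T}\Phi_t\le(1+\log T)\,T\Phi_T.$$

For $M=P$, put $\bar k=\iint k\,d\pi\,d\pi$. Then $\mathsf B\ge(1-\bar k)^2$ and $\mathsf V\ge\bar k^2/\int\varepsilon\,d\pi$. Hence

$$\Phi_t(P)\ge\min_{\bar k}\big\{(1-\bar k)^2+2|\bar k|/\sqrt t\big\}\ge1/\sqrt t.\tag{5}$$

Mixing enters the bounds through a factor $\rho_t(M)$. For infinite $\mathscr S$, set $\rho_t(M)=1+\tau$. For finite $\mathscr S$, set

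$$\rho_t(M)=1+\tau\min\big\{1,\ \Phi_t(M)/\min_i\pi_i\big\}.$$

### B. MPE: An Online Learning Policy

Let $\nu$ be the uniform law on the unit ball of $\mathbb R^n$. Let the vector $\varphi(x)$ list an $L^2(\nu)$-orthonormal basis of the polynomials of degree at most two. There is a vector $g(s)$ with $\|g(s)\|\le C$ such that

$$\mathbb E(c_t\mid s_t,x_t)=\langle g(s_t),\varphi(x_t)\rangle,\qquad \mathcal J(s,x)=\langle Pg(s),\varphi(x)\rangle.$$

If $x_t\sim\nu$, then $c_t\varphi(x_t)$ is an unbiased estimate of $g(s_t)$ with second moment at most $C$.

The policy, called *Markovian pooled exploration* (MPE), uses each experiment to estimate $Pg$ at all states. For $N=1,2,4,\dots$, epoch $N$ consists of the periods $N\le t<2N$ and proceeds as follows.

1. Choose a design whose value in (4), at $t=N$, is at most $2\Phi_N(P)$.
2. In period $t$, draw $Z_t\sim\mathrm{Bernoulli}(\varepsilon(s_{t-1}))$. If $Z_t=1$, experiment by drawing $x_t\sim\nu$.
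3. If $Z_t=0$, play a minimizer of $\langle\hat G(s_{t-1}),\varphi(x)\rangle$ over the unit ball, using the estimate $\hat G$ from the preceding epoch. In the first epoch, play $0$.
4. At the end of the epoch, obtain the new $\hat G$ by taking $h_t=c_t\varphi(x_t)$ in

$$\hat h(s)=\frac1N\sum_{t=N}^{2N-1}Z_t\,\frac{k(s,s_t)}{P^*\varepsilon(s_t)}\,h_t.\tag{6}$$

The policy does not use the horizon.

### C. Regret Analysis for MPE

**Lemma 1.** *Let $h_t$ be a real function of $(x_t,y_t)$. Suppose that, given the state path and $Z_t=1$, it has mean $h(s_t)$ and second moment at most one. For every design with $\mathsf V<\infty$,*

$$\mathbb E\|\hat h-Mh\|_\pi^2\le\mathsf B(k)+(1+5\tau\sup\varepsilon)\,\mathsf V(\varepsilon,k)/N.$$

*Proof:* Fix $s$ and put $V_s=\int k(s,\cdot)^2/P^*\varepsilon\,d\pi$. Given the state path, the summands of (6) are independent. Each has unconditional second moment at most $V_s$. So the expected conditional variance of $\hat h(s)$ is at most $V_s/N$.

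The conditional means of the summands are

$$F_t=\varepsilon(s_{t-1})\,k(s,s_t)\,h(s_t)/P^*\varepsilon(s_t).$$

They satisfy $\mathbb EF_t=kh(s)$ and $\mathbb EF_t^2\le V_s\sup\varepsilon$. By (2), their correlation at lag $l\ge1$ is at most $2^{-\lfloor(l-1)/\tau\rfloor}$. Their average therefore has variance at most $(1+4\tau)V_s\sup\varepsilon/N$. Add the squared bias and integrate over $s$. ∎

**Theorem 1.** *For both objectives and every $T$,*

$$\bar{\mathcal R}_T^{\rm MPE}\le C\sum_{t=1}^T\rho_t(P)\Phi_t(P)+C\tau\log(2T).$$

*Proof:* Let $\hat x$ be the input of step 3 after state $s$. Its excess cost is at most

$$\langle Pg(s)-\hat G(s),\ \varphi(\hat x)-\varphi(x^*(s))\rangle\le C\|\hat G(s)-Pg(s)\|\,\|\hat x-x^*(s)\|.$$

By (3), the excess cost is then at most $C\min\{1,\|\hat G(s)-Pg(s)\|^2\}$.

In epoch $N$ we have $\int\varepsilon\,d\pi\le2\Phi_N$, and hence $1+5\tau\sup\varepsilon\le10\rho_N$. Applying Lemma 1 to each coordinate gives $\mathbb E\|\hat G-Pg\|_\pi^2\le C\rho_N\Phi_N$.

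Given the data of epoch $N$, the total variation distances from $\pi$ of all later states sum to at most $2\tau$, by (2). So step 3 contributes at most $C(N\rho_N\Phi_N+\tau)$ to the regret in epoch $2N$. The experiments of epoch $N$ contribute at most $CN\Phi_N$. Since $\rho_t\Phi_t$ is nonincreasing, summing over $N\le T$ proves the bound. ∎

### D. A Lower Bound on the Growth Rate of Regret

**Theorem 2.** *For revenue maximization, and for regulation with $m>n$, every $T$ satisfies*

$$\mathcal R_T^*\ge c\,T\,\Phi_T(P)/\sqrt{\rho_T(P)}.$$

*Proof:* See Appendix.

The proof uses the prior in the next lemma. Part (a) says that prediction under this prior is hard unless many experiments are made. Part (b) will imply that optimal play supplies few of them.

**Lemma 2.** *Let $\Phi=\Phi_T(M)>0$. There are an integer $d$ and a measurable $v:\mathscr S\to\mathbb R^d$ with $\|v\|\le1$ that have the following properties. Write $\kappa=Mv$ and $J(\varepsilon)=T\int vv^\top P^*\varepsilon\,d\pi$.*

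*(a) For every measurable $\varepsilon:\mathscr S\to[0,1]$,*

$$\int\varepsilon\,d\pi+4\int\kappa^\top(I+J(\varepsilon))^{-1}\kappa\,d\pi\ge\Phi/2.$$

*(b) Let $\xi\sim N(0,I_d)$ and $\theta(s)=\exp(\|v(s)\|^2/2)\sin\langle v(s),\xi\rangle$. For every measurable $\gamma$ with $|\gamma|\le1$,*

$$\mathbb E\|M(\gamma\theta)\|_\pi^2\le7\Phi.$$

*Moreover, $\mathbb E\nabla_\xi\theta=v$ and $\int\|\kappa\|^2d\pi\le7\Phi$.*

*Proof:* See Appendix.

## IV. Regret and the Spectrum of the Chain

This section concerns the two problems of Theorem 2. If $P$ is compact on $L^2(\pi)$, write its singular value decomposition as $Pf_l=\lambda_l\tilde f_l$, with $1=\lambda_1\ge\lambda_2\ge\cdots$. Set $\lambda_l=0$ beyond the rank of $P$, and define

$$H_r=\sum_{l\le r}\lambda_l^2,\qquad \mathcal S_T=\min_{r\ge1}\{r+TH_r/r\}.$$

**Theorem 3.** *If $P$ is compact on $L^2(\pi)$, then $\mathcal R_T^*\le C\tau\mathcal S_T$. If also $|f_l|\le\Gamma$ whenever $\lambda_l>0$, then $\mathcal R_T^*\ge c\,\mathcal S_T/(\Gamma^2\sqrt\tau)$.*

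*Proof:* For $r\le t$, take $\varepsilon\equiv r/t$ and let $k_r$ be the rank-$r$ truncation of $P$. Then $\mathsf B\le\lambda_{r+1}^2\le H_r/r$ and $\mathsf V/t=H_r/r$. Together with $\Phi_t\le1$, this gives $t\Phi_t\le2\mathcal S_t$.

Let $r$ be optimal for $\mathcal S_T$, and let $t\le T$. Using $\lceil r\sqrt{t/T}\rceil$ in $\mathcal S_t$, and noting that $\mathcal S_T\ge2\sqrt T$, we get

$$\mathcal S_t\le1+\sqrt{t/T}\,\mathcal S_T\le2\sqrt{t/T}\,\mathcal S_T.$$

Hence $\sum_{t\le T}\Phi_t\le8\mathcal S_T$, and Theorem 1 gives the upper bound.

For the lower bound, take any design with $\mathsf V<\infty$ and put $E=T\int\varepsilon\,d\pi$. Since $\int k_r(s,s')^2\pi(ds)\le\Gamma^2H_r$, the Cauchy–Schwarz inequality gives

$$H_r=\sum_{l\le r}\lambda_l\langle\tilde f_l,(P-k)f_l\rangle_\pi+\iint k\,k_r\,d\pi\,d\pi\le\Gamma\sqrt{H_r}\Big(\sqrt{r\mathsf B}+\sqrt{E\mathsf V/T}\Big).$$

With $r=\lfloor E\rfloor+1$, this yields $H_r/r\le2\Gamma^2(\mathsf B+\mathsf V/T)$. As $\Gamma\ge1$, minimizing over designs and using (5) gives

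$$\mathcal S_T\le1+2\Gamma^2T\Phi_T\le3\Gamma^2T\Phi_T.$$

Now apply Theorem 2. ∎

Put $\chi(P)=\sum_l\lambda_l^2$. Then $\chi(P)-1$ is the chi-square mutual information between $s_0$ and $s_1$.

**Corollary 1.** *We have $\mathcal R_T^*\le C\tau\sqrt{\chi(P)T}$. If the singular functions are uniformly bounded, then $\mathcal R_T^*=O(\sqrt T)$ if and only if $\chi(P)<\infty$.*

*Proof:* For the first claim, take $r=\lceil\sqrt{\chi T}\rceil$. Conversely, $r+TH_r/r\le D\sqrt T$ implies $r\ge\sqrt T/D$ and $H_r\le D^2$. Let $T\to\infty$. ∎

**Corollary 2.** *For each $\alpha\in(1/2,1)$, there is a chain with $\tau=1$ and $\mathcal R_T^*=\Theta(T^\alpha)$. There is also one with $\mathcal R_T^*=\Theta(\sqrt{T\log T})$.*

*Proof:* For $a>0$, the sequence $(1+|l|)^{-a}$ is even, and is convex and decreasing to zero on $l\ge0$. It is therefore the Fourier sequence of a probability density on the circle [18, Ch. V]. Mix this density equally with the uniform one, and use the mixture as the step law of a random walk.

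This walk has $\tau=1$, trigonometric singular functions, and $\lambda_l\asymp l^{-a}$. Thus $\mathcal S_T\asymp T^{1/(1+2a)}$ for $a<1/2$, and $\mathcal S_T\asymp\sqrt{T\log T}$ for $a=1/2$. ∎

**Theorem 4.** *We have $\mathcal R_T^*=o(T)$ if and only if $P:L^\infty(\pi)\to L^2(\pi)$ is compact. This holds whenever $P$ has a density with respect to $\pi$.*

*Proof:* By Theorems 1 and 2, sublinear regret is equivalent to $\Phi_t(P)\to0$. Taking $\varepsilon\equiv t^{-1/2}$ shows that this is equivalent to $\inf_k\mathsf B(k)=0$.

Square-integrable kernels define compact operators, so $\inf_k\mathsf B(k)=0$ implies compactness. Conversely, suppose that $P$ is compact from $L^\infty$ to $L^2$. It is then the norm limit of the operators $\Pi_rP$, where $\Pi_r$ are finite-rank orthogonal projections increasing to the identity. Each $\Pi_rP$ is bounded on $L^2$ and has finite rank, so it has a square-integrable kernel.

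Finally, if $P$ has density $p$, then $\mathsf B(\min\{p,r\})\to0$ as $r\to\infty$, by dominated convergence. ∎

## V. Online Learning for Square Regulation

### A. Dimension at Least Two

When $m=n$, the target can be met exactly in any one state. A nearly certain successor then needs few experiments, because its output shows how far the input is from the optimum.

Write $p(s,s')=P(s,\{s'\})$ and define

$$P^\circ(s,ds')=(1-p(s,s'))\,P(s,ds').$$

For finite chains, $P^\circ_{ij}=p_{ij}(1-p_{ij})$. For kernels without atoms, $P^\circ=P$.

Call $j$ the *leading successor* of $s$ if $p(s,j)>1/2$. Let $N_j$ count the periods $t\le T$ in which $s_t=j$ and $j$ is the leading successor of $s_{t-1}$. Put

$$\mathcal D_T=\mathbb E\sum_j\log(1+N_j).$$

This is at most $K\log(1+T)$ for a chain with $K$ states. It is zero if no transition has probability above $1/2$.

**Theorem 5.** *For regulation with $m=n\ge2$, every $T$ satisfies*

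$$\frac{c\,T\,\Phi_T(P^\circ)}{\sqrt{\rho_T(P^\circ)}}\le\mathcal R_T^*\le C\sum_{t=1}^T\rho_t(P^\circ)\Phi_t(P^\circ)+C\mathcal D_T+C\tau\log(2T).$$

*Proof:* See Appendix.

With a single state, $P^\circ=0$, and the upper bound recovers the classical logarithmic rate.

### B. Dimension One

In one dimension, variation of the optimal input across states can reveal the whole slope. Whether it does so for every model depends on linear relations among the rows of $P$.

**Theorem 6.** *Let $m=n=1$ and let $\mathscr S$ be finite. Suppose that, for every $j$, the $j$th coordinate vector lies in the span of the rows $P(i,\cdot)$ with $p_{ij}>0$. Then the minimax regret of regulation is $\Theta(\log T)$. Otherwise it is $\Theta(\sqrt T)$. The implied constants may depend on $P$.*

*Proof:* See Appendix.

For a matrix with positive entries, the condition says that $P$ is invertible. It therefore holds for almost every transition matrix. The uniform matrix used for the lower bound in [1] is one of the exceptions.

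## VI. Online Learning with an Unknown Transition Matrix

For a finite chain, define

$$\Lambda(M)=\min_q\sum_j\frac{\sum_i\pi_iM_{ij}^2}{(qP)_j},$$

where $q$ ranges over probability vectors. The minimizer specifies after which states to experiment. By Cauchy–Schwarz and the choice $q=\pi$,

$$1\le\Lambda(P)\le\chi(P)\le\operatorname{rank}P\le K.$$

**Theorem 7.** *Let $M=P$ for the problems of Theorem 2, and let $M=P^\circ$ for the problem of Theorem 5. For every finite chain,*

$$\liminf_{T\to\infty}\mathcal R_T^*/\sqrt T\ge c\sqrt{\Lambda(M)}.$$

*There is a policy $\mu$, using no knowledge of $P$, $K$, or $T$, such that for every finite chain and every $T$,*

$$\bar{\mathcal R}_T^\mu\le C\sqrt{\Lambda(M)\,T}+C_P\log(2T).$$

*Proof:* See Appendix.

The constants $c,C$ involve neither $K$ nor the mixing time. For example, take two states that switch with probability $\delta$. Then $\Lambda(P^\circ)=4\delta^2(1-\delta)^2$ and $1\le\Lambda(P)\le2$. For large $T$, square regulation with $n\ge2$ has regret of order $\delta(1-\delta)\sqrt T$. Revenue maximization has regret of order $\sqrt T$ however rare the jumps are.

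## VII. Conclusion

The cost of learning under Markov jumps is determined by the problem of predicting a bounded function of the next state from paid experiments. This replaces the number of states by a functional of the kernel, covers infinite state spaces, and quantifies the passage from logarithmic to square-root regret in regulation. Three questions remain open: the logarithmic gap for general chains, the sharp dependence on the dimension, and scalar regulation on infinite state spaces.

## Appendix

### Proof of Lemma 2

We use Fan's minimax theorem [19]. If $X$ is compact and convex, $Y$ is convex, and a real function is convex and lower semicontinuous on $X$ and concave on $Y$, then $\min_X\sup_Y=\sup_Y\min_X$.

Let $X$ be the set of designs with $\mathsf V\le T$, viewed in $L^2(\pi)\times L^2(\pi\otimes\pi)$. The functional $\mathsf V$ is convex, and it is lower semicontinuous in norm by Fatou's lemma. Hence it is weakly lower semicontinuous. Since $\iint k^2\le\mathsf V$, the set $X$ is weakly compact.

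Let $Y$ consist of the finitely supported probability measures on $\{f:|f|\le1\}$. As the payoff, take the objective in (4) at $t=T$, with the supremum in $\mathsf B$ replaced by an average. The minimax theorem gives functions $f_1,\dots,f_d$ and weights $\alpha_1,\dots,\alpha_d$ such that $v_0=(\sqrt{\alpha_l}f_l)_{l\le d}$ satisfies

$$\int\varepsilon\,d\pi+\int\|Mv_0-kv_0\|^2d\pi+\frac{\mathsf V(\varepsilon,k)}T\ge\frac78\Phi\tag{7}$$

on $X$. Outside $X$, (7) holds because $\Phi\le1$. Note that $\|v_0\|\le1$.

Define $\kappa_0$ and $J_0$ from $v_0$ as in the statement of the lemma. Substituting

$$k(s,s')=T\,P^*\varepsilon(s')\,v_0(s')^\top(I+J_0(\varepsilon))^{-1}\kappa_0(s)$$

into (7) gives, for every $\varepsilon$,

$$\int\varepsilon\,d\pi+\int\kappa_0^\top(I+J_0(\varepsilon))^{-1}\kappa_0\,d\pi\ge\frac78\Phi.\tag{8}$$

We now shrink the directions that a good design would learn. Choose a design $(\varepsilon_*,k_*)$ with value at most $5\Phi/4$ in (4), and set

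$$v=(I+J_0(\varepsilon_*))^{-1/2}v_0.$$

Then $\|v\|\le1$ and $J(\varepsilon_*)\preceq I$. Furthermore,

$$\kappa^\top(I+J(\varepsilon))^{-1}\kappa=\kappa_0^\top\big(I+J_0(\varepsilon_*)+J_0(\varepsilon)\big)^{-1}\kappa_0\ge\frac12\kappa_0^\top\Big(I+J_0\big(\tfrac{\varepsilon_*+\varepsilon}2\big)\Big)^{-1}\kappa_0.$$

Apply (8) to $(\varepsilon_*+\varepsilon)/2$ and use $\int\varepsilon_*\,d\pi\le5\Phi/4$. This proves (a).

For (b), Cauchy–Schwarz and $J(\varepsilon_*)\preceq I$ give, for every integrable $f$,

$$\Big\|\int fv\,d\pi\Big\|^2\le\frac1T\int\frac{f^2}{P^*\varepsilon_*}\,d\pi.\tag{9}$$

Let $\zeta=\exp(-1/2)\gamma\theta$. Then $|\zeta|\le1$, the function $\zeta$ is odd in $\xi$, and $\nabla_\xi\zeta$ is $v$ times a scalar of absolute value at most one. The Gaussian Poincaré inequality $\operatorname{Var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$, combined with (9), gives

$$\mathbb E\|k_*\zeta\|_\pi^2\le\mathsf V(\varepsilon_*,k_*)/T.$$

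Also $\|M\zeta-k_*\zeta\|_\pi^2\le\mathsf B(k_*)$ for every $\xi$. Thus $\mathbb E\|M\zeta\|_\pi^2\le5\Phi/2$, which gives the first bound in (b).

Since $\mathbb E\cos\langle v,\xi\rangle=\exp(-\|v\|^2/2)$, we have $\mathbb E\nabla_\xi\theta=v$. Gaussian integration by parts then gives $\kappa=\mathbb E(\xi\,M\theta)$. By Bessel's inequality, $\|\kappa(s)\|^2\le\mathbb E(M\theta(s))^2$. Integrating over $s$ completes the proof. ∎

### Proof of Theorem 2 and of the Lower Bound in Theorem 5

For Theorem 2, take $M=P$. For Theorem 5, fix a finite measurable partition of $\mathscr S$, write $[s']$ for the cell containing $s'$, and take

$$M(s,ds')=(1-P(s,[s']))\,P(s,ds').$$

For finite $\mathscr S$, singleton cells give $M=P^\circ$. Otherwise, use a refining sequence of partitions that separates points. Dominated convergence gives $\sup_{|f|\le1}\|(M-P^\circ)f\|_\pi\to0$, and $\sqrt{\Phi_T}$ is 1-Lipschitz in this norm. So it suffices to prove the bound for each such $M$.

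Write $\Phi=\Phi_T(M)$ and $\rho=\rho_T(M)$, and assume $\Phi>0$.

*Step 1: The models.* Take $\theta$ from Lemma 2 and put $\vartheta=4a\theta$, where $0<a\le1/20$ is chosen later. Let $w$ be scalar standard Gaussian noise. In the following list, subscripts denote coordinates.

- *Revenue.* Put $u=x_1-\frac12$. Let $y_1=\frac12-u+\vartheta u+w$, and $y_l=-x_l$ for $l>1$. The optimal value of $u$ is $u^*=P\vartheta/(4(1-P\vartheta))$.
- *Regulation, $m>n$.* Put $u=x_1$. Let $y_l=x_l$ for $l\le n$, let $y_{n+1}=\vartheta u-\frac14+w$, and let all other outputs vanish. Then $u^*=P\vartheta/(4(1+P(\vartheta^2)))$.
- *Regulation, $m=n\ge2$.* Let $\beta$ assign independent uniform signs to the cells, and reveal $\beta$ to the policy. Put $u=x_1$. Let $y_l=x_l$ for $l\ne2$, and $y_2=x_2+\beta(\vartheta u-\frac14)+w$. Minimizing first over $x_2$ gives
$$u^*=\frac{\operatorname{Cov}_s(\beta,\beta\vartheta)}{4(1+\operatorname{Var}_s(\beta\vartheta))},$$
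where the moments are taken under $P(s,\cdot)$.

These models are admissible because $|\vartheta|<1/3$. Put $\psi=P\theta$ in the first two cases and $\psi(s)=\operatorname{Cov}_s(\beta,\beta\theta)$ in the third. In every case the excess cost is at least $(u-u^*)^2/2$, and

$$|u^*-a\psi|\le Ca^2|\psi|.\tag{10}$$

The only informative observation in period $t$ is $4a\theta(s_t)u_t$ plus a standard Gaussian noise, again denoted $w_t$.

We claim that

$$\mathbb E\nabla_\xi\psi=\kappa,\qquad \mathbb E\|\psi\|_\pi^2\le21\Phi.\tag{11}$$

In the first two cases, this follows directly from Lemma 2. In the third, fix $s$. Let $p_l$ be the mass of cell $l$ under $P(s,\cdot)$, and let $\theta_l$ be the integral of $\theta$ over that cell. Then

$$\psi(s)=\sum_l(1-p_l)\theta_l-\sum_{l\ne l'}\beta_l\beta_{l'}p_{l'}\theta_l.$$

Its mean over $\beta$ is $M\theta(s)$. Its variance over $\beta$ is

$$\sum_{l<l'}(p_{l'}\theta_l+p_l\theta_{l'})^2\le2\sum_l(1-p_l)^2\theta_l^2=2\,\mathbb E_\beta\big(M(\beta\theta)(s)\big)^2.$$

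Lemma 2(b), applied with $\gamma=1$ and $\gamma=\beta$, proves (11).

*Step 2: Information along the state path.* Fix a policy. From now on, expectations include the prior. Define

$$W=\frac1T\sum_{t\le T}\mathbb E\big(u_t-a\psi(s_{t-1})\big)^2,\qquad \varepsilon_t=48a^2\,\mathbb E(u_t^2\mid\text{path}).$$

Because the chain is exogenous, $\varepsilon_t$ is a function of $s_0,\dots,s_{t-1}$. Since $|u_t|\le5/2$, we have $\varepsilon_t\le1$.

We apply the van Trees argument conditionally on the path. The score in $\xi$ of the joint density of $\xi$ and the first $t-1$ observations is

$$U_t=-\xi+4a\sum_{r<t}u_rw_r\nabla_\xi\theta(s_r).$$

Its terms are orthogonal, and $\nabla\theta\nabla\theta^\top\preceq3vv^\top$. Hence

$$\mathbb E(U_tU_t^\top\mid\text{path})\preceq I+J_t,\qquad J_t=\sum_{1\le r<t}\varepsilon_r\,v(s_r)v(s_r)^\top.$$

Integration by parts in $\xi$ and (11) give

$$\mathbb E\big((u_t-a\psi(s_{t-1}))U_t\mid\text{path}\big)=a\kappa(s_{t-1}).$$

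Write $\kappa_t=\kappa(s_{t-1})$. For any vector $z$ determined by the path, expanding the square of $u_t-a\psi(s_{t-1})-az^\top U_t$ shows that

$$a^{-2}\,\mathbb E\big((u_t-a\psi(s_{t-1}))^2\mid\text{path}\big)\ge2z^\top\kappa_t-z^\top(I+J_t)z.$$

Choose $z=(I+J_{t-\tau})^{-1}\kappa_t$, with empty sums equal to zero. Since $\|z\|\le\|\kappa_t\|$, the right side is at least

$$\kappa_t^\top(I+J_{t-\tau})^{-1}\kappa_t-\|\kappa_t\|^2\sum_{\max\{1,t-\tau\}\le r<t}\varepsilon_r.\tag{12}$$

*Step 3: Averaging.* Put $\bar\varepsilon(s)=T^{-1}\sum_{r\le T}\mathbb E(\varepsilon_r\mid s_{r-1}=s)$. The Markov property gives $\mathbb EJ_{t-\tau}\preceq J(\bar\varepsilon)$.

The matrix $J_{t-\tau}$ depends only on the states up to time $t-1-\tau$. By (1) and convexity of matrix inversion, the first term of (12) has expectation at least

$$\frac12\int\kappa^\top(I+J(\bar\varepsilon))^{-1}\kappa\,d\pi.$$

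Also, $\|\kappa\|\le1$ and $\int\|\kappa\|^2d\pi\le7\Phi$ imply $\tau\sup\|\kappa\|^2\le7\rho$. Averaging (12) over $t$ and using Lemma 2(a), we obtain

$$W/a^2\ge\Phi/16-8\rho\int\bar\varepsilon\,d\pi.$$

By (11), $\int\bar\varepsilon\,d\pi\le96a^2(W+21a^2\Phi)$. So either $W\ge a^2\Phi$, or $W/a^2\ge\Phi/16-C\rho a^4\Phi$.

Set $a^4=c_0/\rho$ for a sufficiently small absolute constant $c_0$. In both cases, $W\ge a^2\Phi/32$. By (10) and (11), the regret averaged over the prior is at least

$$T(W/4-Ca^4\Phi)\ge cTa^2\Phi.$$

Since $a^2=\sqrt{c_0/\rho}$, this proves both lower bounds. ∎

### A Least Squares Bound

The remaining proofs use a standard least squares argument; see [20]. Put $z_t=(x_t^\top,1)^\top$ and $\Theta_j=[A(j),b(j)]$. Select periods by any rule that depends on the past, $x_t$, and $s_t$. For each state $j$, let $\hat\Theta_j$ be the ridge estimate, with penalty one, from the earlier selected periods with $s_t=j$. Write $\tilde\Theta_j=\hat\Theta_j-\Theta_j$.

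**Lemma 3.** *If $N_j$ counts the selected periods $t\le T$ with $s_t=j$, then*

$$\mathbb E\sum_{t\le T\text{ selected}}\|\tilde\Theta_{s_t}z_t\|^2\le C\,\mathbb E\sum_j\log(1+N_j).$$

*Proof:* For one state, let $V=I+\sum zz^\top$, summed over its earlier selected periods. Let $Q=\operatorname{tr}(\tilde\Theta V\tilde\Theta^\top)$, which is initially at most $C$. In a new selected period, put $d_t=z_t^\top V^{-1}z_t\le5$. The recursive least squares update changes $Q$ by

$$\|w_t\|^2-\frac{\|w_t-\tilde\Theta z_t\|^2}{1+d_t}.$$

The conditional mean of this change is at most $L^2\log(1+d_t)-\|\tilde\Theta z_t\|^2/6$. The logarithms sum to the final value of $\log\det V$, which is at most $(n+1)\log(1+5N_j)$. Sum over the states with $N_j\ge1$ and use $Q\ge0$. ∎

### Proof of the Upper Bound in Theorem 5

Run the experiments of MPE with designs chosen for $\Phi_N(P^\circ)$. Let $j(s)$ be the leading successor of $s$, when it exists. Let $P'(s,\cdot)$ be $P(s,\cdot)$ with that atom removed.

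*Step 1: Two estimates.* Define

$$\omega_1(s,s')=\frac{\mathbf 1\{s'\ne j(s)\}}{1-p(s,s')},\qquad \omega_2(s,s')=\mathbf 1\{s'=j(s)\},$$

where $s'\ne j(s)$ is taken to be true if $s$ has no leading successor. Writing $p=p(s,j(s))$, we have $\omega_1P^\circ=P'$ and $\omega_2P^\circ=p(1-p)\delta_{j(s)}$.

We show that $\omega_ik$ approximates $\omega_iP^\circ$ with squared bias at most $9\mathsf B(k)$. Let $D(s,\cdot)=P^\circ(s,\cdot)-k(s,\cdot)\pi$. Testing $D$ against independent signs on the cells of a finite partition gives

$$\int\sum_{\text{cells }E}D(s,E)^2\,\pi(ds)\le\mathsf B(k).$$

Refining the partition and applying Fatou's lemma, we get

$$\int\sum_{s'}D(s,\{s'\})^2\,\pi(ds)\le\mathsf B(k).$$

Both $|\omega_1-1|$ and $\omega_2$ are at most $2p(s,s')$, so their squares sum over $s'$ to at most four. Cauchy–Schwarz now gives the bias bound. Since $\omega_i\le2$, the variance is at most $4\mathsf V$.

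Use (6) with kernel $\omega_1k$ and statistic $c_t\varphi(x_t)$ to obtain an estimate $\hat G$ of $P'g$. Use it again with kernel $\omega_2k$ and statistic $(n+2)y_tx_t^\top$, which is unbiased for $A(s_t)$, to estimate $p(1-p)A(j(s))$. Among matrices with singular values in $[1/L,L]$, choose $\hat A(s)$ so that $p(1-p)\hat A(s)$ is nearest to this second estimate. Put

$$\eta(s)^2=\|\hat G(s)-P'g(s)\|^2+(1-p)^2\|\hat A(s)-A(j(s))\|^2,$$

omitting the last term if $s$ has no leading successor. Lemma 1 gives $\mathbb E\|\eta\|_\pi^2\le C\rho_N\Phi_N$.

*Step 2: The input.* Consider a period without an experiment, and let $s=s_{t-1}$. If $s$ has no leading successor, act as in MPE. Otherwise let $j=j(s)$ and define

$$F(x)=\frac{A(j)^{-\top}\nabla_x\mathcal J(s,x)}{2p}=\Theta_j\binom x1+\frac{A(j)^{-\top}\nabla_x\langle P'g(s),\varphi(x)\rangle}{2p}.$$

This affine map vanishes at $x^*(s)$, and its linear part has singular values in $[c,C]$. So the excess cost at $x$ is at most $C\|F(x)\|^2$.

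Maintain the ridge estimates of Lemma 3, selecting the periods in which the leading successor occurs. Define $\hat F$ by substituting $\hat\Theta_j$, $\hat A(s)$, and $\hat G(s)$ into the last expression for $F$. Since $\|P'g(s)\|\le C(1-p)$,

$$\Big\|\hat F(x)-F(x)-\tilde\Theta_j\binom x1\Big\|\le C\eta(s)\qquad\text{for }\|x\|\le2.$$

If $\hat F$ has a zero in the ball of radius two, play it. Otherwise draw $x_t\sim\nu$, without counting this period in (6).

Because $\|x^*(s)\|\le1$, the second case requires $\eta(s)\ge c$ or $\|\tilde\Theta_j\|\ge c$. In the latter event, the random input gives $\mathbb E\|\tilde\Theta_jz_t\|^2\ge c$. So in both cases the conditional expected excess cost is at most the conditional expectation of

$$C\min\{1,\eta(s)^2\}+C\|\tilde\Theta_jz_t\|^2.$$

The first term, and the cost of experiments, are summed as in Theorem 1. Given the past and $x_t$, the period is selected with probability $p>1/2$. Lemma 3 therefore bounds the expected sum of the second term by $C\mathcal D_T$. ∎

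### Proof of Theorem 6

Write $i\to j$ if $p_{ij}>0$, and put $r_j(x)=A_jx+b_j$.

*Suppose the span condition holds.* Divide time into blocks of $\tau+1$ periods. Maintain the ridge estimates of Lemma 3, selecting only the last period of each block.

At the start of a block, accept the estimates if every $|\hat A_j|$ lies in $[1/(2L),2L]$ and every optimal input $\hat x_i$ of the estimated model lies in $[-2,2]$. If they are accepted, use the inputs $\hat x_i$ throughout the block. Otherwise draw all its inputs from $\nu$.

Consider accepted estimates and a transition $i\to j$. Write the $j$th coordinate vector as $\sum_{l\to j}\alpha_lP(l,\cdot)$. Applying this identity to the function $j'\mapsto\hat A_{j'}\hat r_{j'}(\hat x_i)$ gives

$$\hat A_j\hat r_j(\hat x_i)=\sum_{l\to j}\alpha_l\,P(\hat A^2)(l)\,(\hat x_i-\hat x_l).$$

Let $D_{lj}=(r_j-\hat r_j)(\hat x_l)$. Since $(A_j-\hat A_j)(\hat x_i-\hat x_l)=D_{ij}-D_{lj}$, we obtain

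$$|(A_j-\hat A_j)\hat r_j(\hat x_i)|\le C_P\max_{l\to j}|D_{lj}|.$$

The estimated cost has zero derivative at $\hat x_i$. Hence

$$\tfrac12\partial_x\mathcal J(i,\hat x_i)=\sum_jp_{ij}\big[A_jD_{ij}+(A_j-\hat A_j)\hat r_j(\hat x_i)\big].$$

So the regret of an accepted block is at most $C_P\max_{l\to j}D_{lj}^2$, where the maximum now runs over all transitions. A rejected block has regret at most $C_P$, and rejection implies $\|\tilde\Theta_j\|\ge c$ for some $j$.

By (1), the last transition of a block is $(l,j)$ with conditional probability at least $\pi_lp_{lj}/2$. In both cases, the block's regret is thus at most $C_P$ times the expected squared prediction error in its last period. Lemma 3 gives total regret $O(\log T)$.

For the matching lower bound, take $A\equiv1$, an unknown constant $b$, and standard Gaussian noise. This is a Gaussian location problem. Under a smooth prior, the van Trees inequality gives excess cost at least $c/t$ in period $t$.

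*Suppose the condition fails at $j$.* There is then a vector $\beta$ with $\|\beta\|_\infty\le1/4$ and $\beta_j\ne0$, such that $P\beta(i)=0$ whenever $i\to j$. Consider the two models with standard Gaussian noise and

$$b=\beta,\qquad A_l=1\pm\vartheta\,\mathbf 1\{l=j\},\qquad \vartheta=aT^{-1/4}.$$

For $i\to j$, the optimal input is $\mp\vartheta\,p_{ij}\beta_j/P(A^2)(i)$.

The two models differ only in periods with $s_t=j$. If a policy has regret at most $\vartheta^2T$ in both, the divergence between the two laws of its history is

$$2\vartheta^2\,\mathbb E\sum_t\mathbf 1\{s_t=j\}x_t^2\le C\vartheta^4T=Ca^4.$$

Fix $i\to j$. By Pinsker's inequality, a small choice of $a$ makes the total variation distance at most $\pi_i/2$.

For each $t$, consider the event that $s_{t-1}=i$ and $x_t$ does not have the sign of the optimal input. Its probabilities under the two models sum to at least $\pi_i/2$. So one model has regret at least $c_P\vartheta^2T$, which is of order $\sqrt T$. Theorem 1 supplies the matching upper bound, since $\Phi_t(P)\le C_P/\sqrt t$. ∎

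### Proof of Theorem 7

*Lower bound.* The design $k_{ij}=M_{ij}/\pi_j$, $\varepsilon\equiv t^{-1/2}$ shows that $\Phi_t\le C_P/\sqrt t$. Hence $\rho_t\to1$.

For designs within $1/t$ of optimal, the bias tends to zero, so $k_{ij}\pi_j\to M_{ij}$. Put $E=\sum_i\pi_i\varepsilon_i$ and $q_i=\pi_i\varepsilon_i/E$. Since $\pi_jP^*\varepsilon(j)=E\,(qP)_j$, the value of such a design is at least

$$E+(1-o(1))\frac{\Lambda(M)}{tE}.$$

Thus $\liminf\sqrt t\,\Phi_t\ge2\sqrt{\Lambda(M)}$. Apply Theorems 2 and 5.

*The policy.* At the start of epoch $N$, compute empirical frequencies $\hat\pi$ and $\hat P$ on the states seen so far. From them compute $\hat M$, $\hat\Lambda$, and a minimizer $\hat q$. After state $i$, experiment with probability

$$\varepsilon_i=\min\Big\{1,\ \frac{\hat q_i}{\hat\pi_i}\sqrt{\hat\Lambda/N}\Big\}.$$

Let $n_j$ count the experiments of this epoch with $s_t=j$. Let $\bar g_j$ and $\bar A_j$ be the averages of $c_t\varphi(x_t)$ and $(n+2)y_tx_t^\top$ over them, set to zero if $n_j=0$.

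In the next epoch, use the rule of MPE with $\hat G(i)=\sum_j\hat p_{ij}\bar g_j$. For square regulation, use instead the rule from the proof of Theorem 5, with $\hat P$ in place of $P$. In that case, omit the leading successor $j$ from the sum, and let $\hat A$ be the matrix nearest to $\bar A_j$ with singular values in $[1/L,L]$. Whenever a required estimate is undefined, play $0$.

*Its regret.* Call the state path good for epoch $N$ if all of the following are within a factor of two of their true values: the numbers $\hat\pi_i$, $\hat p_{ij}$, $1-\hat p_{ij}$, and the transition frequencies during the epoch. Zero values are estimated exactly. By (2) and Chebyshev's inequality, the path fails to be good with probability at most $C_P/N$. Similarly, $\mathbb E(\|\hat P-P\|^2;\ \text{good})\le C_P/N$.

Fix a good path and suppose $N\ge C_P$. Then $\hat\Lambda\le C\Lambda(M)$, the truncation in $\varepsilon_i$ is inactive, and the expected number of experiments is at most $C\sqrt{\Lambda(M)N}$. Each $n_j$ is a sum of independent Bernoulli variables with mean

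$$\mu_j\ge c\sqrt{\hat\Lambda N}\,(\hat q\hat P)_j.$$

It follows that

$$\Pr(n_j=0)\le\exp(-\mu_j),\qquad \mathbb E\frac1{1+n_j}=\int_0^1\mathbb E z^{n_j}\,dz\le\frac1{\mu_j}.$$

If column $j$ of $M$ is nonzero, then $(\hat q\hat P)_j\ge\sum_i\hat\pi_i\hat M_{ij}^2/\hat\Lambda$, so $\mu_j\ge c_P\sqrt N$. Empty averages therefore add at most $C_P/N$ to the squared errors.

Given the experiment times, the errors of the nonempty averages are independent across $j$ and centered, with second moments at most $C/n_j$. In the estimation error at state $i$, each is multiplied by a coefficient of at most $C\hat M_{ij}$. For square regulation, this holds because $\hat p_{ij}\le2\hat M_{ij}$ for nonleading successors, while $1-p_{ij}\le4\hat M_{ij}$ for the leading one.

So the squared error of $\hat G$, or $\eta^2$ in the square case, has expected $\pi$-average at most

$$C\sum_{i,j}\frac{\hat\pi_i\hat M_{ij}^2}{\mu_j}+C_P\|\hat P-P\|^2+\frac{C_P}N\le C\sqrt{\frac{\Lambda(M)}N}+C_P\|\hat P-P\|^2+\frac{C_P}N.$$

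On a good path, the estimated leading successor has true probability at least $1/4$. Replacing $p$ by $\hat p$ in $\hat F$ adds an error of order $|\hat p-p|$. Step 2 of the proof of Theorem 5 thus still applies, and its least squares terms sum to at most $CK\log(1+T)$.

As in Theorem 1, each epoch contributes a further $C\sqrt{\Lambda(M)N}+C_P$, including the contribution of paths that are not good. Summing over the epochs completes the proof. ∎
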